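# The Sharp Sample Threshold of Covariate-assisted Tensor Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many entries of a low-rank tensor must be observed when arbitrary covariate information is available along one mode. Suppose the covariates confine the coupled factors of an $n\times n\times n$ tensor to a set $S$. Let $\kappa_D(S)$ be the smallest $L^D$ norm of $\langle x,x'\rangle$, where $x,x'$ are independent draws from a distribution on $S$. We prove that the degree-$D$ threshold for the reveal probability is $n/\kappa_D(S)$, with leading constant one, for every $S$ and every fixed rank. Above it, after preprocessing the covariates, an algorithm with running time $n^{O(D)}$ achieves weak recovery. It also completes the tensor at the parametric rate under a mild signal-to-noise condition. Below it, polynomials of degree $D$ in the observations fail, however they use the covariates. The minimizing distribution is both the least favorable prior and the optimal weighting for the algorithm. For a spiked covariate matrix, the required effective sample size has exponent $3/2$ below the spectral transition of that matrix, $4/3$ at the transition, and $1$ above it.

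## 1 Introduction

Tensor completion predicts the unobserved entries of a low-rank array from a small noisy sample. An $n\times n\times n$ tensor of fixed rank has $O(n)$ parameters, yet known efficient methods need about $n^{3/2}$ observations under general noise. Covariates on one mode offer a way around this barrier.

Ibriga and Sun (2023) study this idea in online advertising. Their user × ad × device tensor of click rates is 96% missing, and each ad comes with text features. They couple the tensor to a covariate matrix through a shared factor and ask how far this lowers the fraction of entries that must be revealed. Sufficient conditions are now known for several kinds of covariate. In general, however, a covariate may be very noisy, may be hidden among irrelevant ones, or may depend on the factor nonlinearly. To our knowledge, no formula for its value has been available.

In this article we give such a formula. Let the tensor be $\sum_r x_r\otimes b_r\otimes c_r$, where $b_r\in\mathbb R^{n_2}$ and $c_r\in\mathbb R^{n_3}$ are unit vectors. Let $S$ be the set of values of $x_r$ that the covariates allow. For even $D$, the threshold reveal probability is

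$$
p_D(S)=\frac{\sqrt{n_2n_3}}{\kappa_D(S)},\qquad 
\kappa_D(S)=\min_{\nu(S)=1}\Big(\iint\langle x,x'\rangle^D\,d\nu(x)\,d\nu(x')\Big)^{1/D}. \tag{1}
$$

If $p\ge(1+\varepsilon)p_D(S)$, an explicit algorithm succeeds without a warm start, under only a second moment bound on the noise (Theorems 1 and 2). If $p\le(1-\varepsilon)p_D(S)$, degree-$D$ polynomials fail on binary click data (Theorem 3). For $D\gg\log n$, our statistic has degree exactly $D$, so the bounds meet within one class of estimators (Corollary 1). A Bayesian version covers any joint law of the factor and the covariates.

Two ideas give the exact constant. First, the minimizer $\nu$ in (1) has $L^D$ overlap at least $\kappa_D(S)$ with *every* point of $S$. The hardest prior therefore supplies weights that work for all admissible factors. Second, Finner's inequality bounds every variance term of the resulting U-statistic in terms of the same number $\kappa_D(S)$. No product structure or symmetry of $\nu$ is needed.

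Finally, we evaluate the threshold for several covariate models, including a Gaussian version of the coupled model of Ibriga and Sun (Corollary 2).

### 1.1 Related work and paper organization

**Tensor completion with side information:** Coupled factorization was developed by Acar et al. (2011), among others. Ibriga and Sun (2023) analyze alternating minimization from a good initial point. For comparable tensor and matrix weights they need $\tilde O(n^{3/2})$ entries. They also suggest that strong covariates permit $p\approx n^{-5/2}$. That cannot suffice for completion, because most mode-2 slices would then contain no data.

Yu and Xi (2022) obtain $n^{1+\varepsilon}$ samples given an informative vector on every mode. Li and Ng (2026) obtain $\tilde O(n)$ samples for Tucker tensors given an accurate subspace on one mode, with a bias caused by the subspace error. Tabanelli et al. (2025) compute the threshold of message passing and of a spectral method for a fully observed rank-one Gaussian matrix–tensor pair. The supercritical case of Corollary 2 is the completion counterpart of their formula. Each of these works concerns one type of covariate.

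**Tensor completion with theoretical guarantees:** Guarantees at the $n^{3/2}$ scale appear in Jain and Oh (2014), Barak and Moitra (2016) and Xia et al. (2021). Stephan and Zhu (2024) reach the unfolding threshold with a non-backtracking method. Without covariates, tradeoffs between degree or time and signal strength are studied by Fu and Sohn (2026), Mao (2026) and Schmidhuber and Hastings (2026).

**Techniques:** Our lower bound is a low-degree calculation of the standard kind (Hopkins and Steurer, 2017; Kunisky et al., 2019). Such bounds are evidence of computational hardness, and do not exclude all algorithms (Buhai et al., 2025). Our main contribution is that this bound is attained for every $S$.

The optimality condition for (1) is the classical property of an equilibrium measure. A related extremal problem underlies minimax testing (Ingster and Suslina, 2003). Our statistic draws on the walk polynomials of Hopkins and Steurer (2017) and the unbiased moment estimators of Kong and Valiant (2017). Its evaluation follows Alon et al. (1995). The refinement step is tensor power iteration (Anandkumar et al., 2014).

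**Paper organization:** Section 2 fixes notation. Section 3 describes the model and the algorithm, and Section 4 states the results. Extensions and proofs are in the supplement.

## 2 Notation and Preliminaries

For $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$, write $\mathcal X[x]=\sum_i x_i\mathcal X_{i::}$. Write $\mathcal X(\cdot,b,c)$ for the contraction along modes 2 and 3, and similarly for other pairs. The symbol $\times_k$ denotes multiplication along mode $k$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

Put $n=\sqrt{n_2n_3}$ and $N=n_1n_2n_3$. Limits are taken as $n\to\infty$ with $n_2\asymp n_3$. The number $\varepsilon\in(0,1/2)$ is fixed. Constants $C,c>0$ depend only on $\varepsilon$, the rank bound and the constants in the assumptions.

Let $D\ge2$ be even. For a compactly supported probability measure $\nu$ on $\mathbb R^{n_1}$, define

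$$
\mathcal K_\nu=\int x^{\otimes D}d\nu,\qquad \kappa_D(\nu)=\|\mathcal K_\nu\|_F^{2/D},\qquad U_\nu(x)=\int\langle x,x'\rangle^Dd\nu(x').
$$

Thus $\kappa_D(\nu)$ is the quantity minimized in (1). The set *covered* by $\nu$ is

$$
S_\nu=\{x:U_\nu(x)\ge\kappa_D(\nu)^D\}.
$$

By Cauchy–Schwarz,

$$
U_\nu(x)^{1/D}\le\sqrt{\kappa_D(\nu)}\,\|x\|,\qquad\text{so}\quad \kappa_D(\nu)\le\|x\|^2\ \text{ for }x\in S_\nu. \tag{2}
$$

**Lemma 1 (Duality).**

(i) For compact $S$, the minimum in (1) is attained, and a minimizer $\nu$ satisfies $S\subseteq S_\nu$. Any $\nu'$ with $S\subseteq S_{\nu'}$ has $\kappa_D(\nu')\le\kappa_D(S)$.

(ii) For a compactly supported probability measure $\pi$ and $\eta\in(0,1)$, let $\kappa_{D,\eta}(\pi)=\min_{\nu\le\pi/\eta}\kappa_D(\nu)$. The minimum is attained, and a minimizer satisfies $\pi(S_\nu)>1-\eta$.

## 3 Methodology

### 3.1 Model

The unknown tensor is

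$$
\mathcal T^*=\sum_{r\le R^*}x_r\otimes b_r\otimes c_r,\qquad x_r=\lambda_ra_r,
$$

where $a_r,b_r,c_r$ are unit vectors and $\lambda_r>0$. Only an upper bound $R\ge R^*$ is known, and $R^*=0$ is allowed.

We observe independent pairs $(e_t,y_t)$, $t\le m$. Each position $e_t$ is uniform, and

$$
\mathbb E[y_t\mid e_t]=\mathcal T^*_{e_t},\qquad \mathbb E[y_t^2\mid e_t]\le1. \tag{3}
$$

Sampling is with replacement. We call $p=m/N$ the reveal probability. The *click model* is the case $y_t\in\{-1,1\}$. Expectation under $\mathcal T^*=0$ is written $\mathbb E_0$.

We also observe covariates $M$, which are independent of the sample given $\mathcal T^*$. We condition on $M$ throughout. It enters through a compact set $S=S(M)$ containing the $x_r$, such as a confidence set, or through a posterior distribution $\pi$.

A batch of $m'$ observations gives the tensor $\mathcal Y=(N/m')\sum_t y_t\mathbf 1_{e_t}$. By (3), for every tensor $\mathcal Z$,

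$$
\mathbb E\mathcal Y=\mathcal T^*,\qquad \operatorname{Var}\langle\mathcal Y,\mathcal Z\rangle\le (N/m')\|\mathcal Z\|_F^2. \tag{4}
$$

### 3.2 Algorithm

The algorithm takes as input the tensor $\mathcal K_\nu$ for a measure $\nu$ built from the covariates, for instance by Lemma 1. Write $\kappa=\kappa_D(\nu)$. Let $\ell=DL$ be the least multiple of $D$ with $(1+\varepsilon/2)^\ell\ge n^2$, and set

$$
B=\lceil 8\ell/\varepsilon\rceil,\qquad \tau=\lceil3\ell\log_2n\rceil .
$$

Then $\log n\le\ell\le D+C\log n$ and $\tau=O(\ell^2)$.

Divide a fraction $1-\varepsilon/8$ of the sample into equal *main batches* $\mathcal Y_1,\dots,\mathcal Y_B$. Divide the rest into three equal parts. The first is split into equal *refinement batches* $\mathcal Y^{j,t}$, with $1\le j\le R$ and $0\le t\le\tau$. The other two give $\mathcal Y^{\rm fit}$ and $\mathcal Y^{\rm val}$.

#### 3.2.1 Initialization Procedure

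Define the multilinear maps

$$
\Phi(\mathcal X_1,\dots,\mathcal X_D)=\int \mathcal X_1[x]\,\mathcal X_2[x]^\top\cdots\mathcal X_{D-1}[x]\,\mathcal X_D[x]^\top d\nu(x),
$$

$$
\Psi(\mathcal X_1,\dots,\mathcal X_\ell)=\Phi(\mathcal X_1,\dots,\mathcal X_D)\cdots\Phi(\mathcal X_{\ell-D+1},\dots,\mathcal X_\ell).
$$

They depend on $\nu$ only through $\mathcal K_\nu$. Our statistic is the $n_2\times n_2$ matrix

$$
\hat F=\text{the average of }\Psi(\mathcal Y_{t_1},\dots,\mathcal Y_{t_\ell})\text{ over all distinct }t_1,\dots,t_\ell\in[B]. \tag{5}
$$

Exchanging modes 2 and 3 gives a matrix $\hat F'$.

For independent standard Gaussian vectors $g,g'$, let $u,w$ be the normalizations of $\hat Fg$ and $\hat F'g'$. A zero vector is normalized to a fixed unit vector. The weak estimator is

$$
\hat{\mathcal T}_{\rm w}=\gamma\,\mathcal Y^{\rm fit}(\cdot,u,w)\otimes u\otimes w,
$$

where $\gamma>0$ is a small constant.

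#### 3.2.2 Refinement and Rank Selection

**Algorithm 1.**

1. Grow a tree of depth $R$ whose nodes hold lists of triples $(\hat a,\hat b,\hat c)$. The root holds the empty list.
2. At a node of depth $j-1$, let $P$ and $P'$ project onto the orthogonal complements of its listed vectors $\hat b$ and $\hat c$. Compute $\hat F,\hat F'$ from the batches $\mathcal Y_t\times_2P\times_3P'$.
3. Give this node $\lceil\log n\rceil$ children. For each child, draw fresh $g,g'$ and set $b=\hat Fg$, $c=\hat F'g'$, $a=\mathcal Y^{j,0}(\cdot,b,c)$. For $t=1,\dots,\tau$, update
$$
(a,b,c)\leftarrow\big(\mathcal Y^{j,t}(\cdot,b,c),\ \mathcal Y^{j,t}(a,\cdot,c),\ \mathcal Y^{j,t}(a,b,\cdot)\big) \tag{6}
$$
and normalize each vector. The child holds its parent's list with the final triple appended.
4. At each node, form a candidate by projecting $\mathcal Y^{\rm fit}$ onto the sum, over the listed triples, of the spaces $\mathbb R^{n_1}\otimes\hat b\otimes\hat c$, $\ \hat a\otimes\mathbb R^{n_2}\otimes\hat c$ and $\hat a\otimes\hat b\otimes\mathbb R^{n_3}$.
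5. Return the candidate $\hat{\mathcal T}$ that minimizes $\|\hat{\mathcal T}\|_F^2-2\langle\mathcal Y^{\rm val},\hat{\mathcal T}\rangle$.

To evaluate (5), store the sum of the products over all orderings of each subset of $[B]$ whose size is a multiple of $D$. These sums are built up $D$ batches at a time. The cost is $2^B(Bn_1)^D\operatorname{poly}(n)$, so the algorithm uses $(nn_1)^{O(D)}$ arithmetic operations once the batches are formed.

This count excludes the computation of $\mathcal K_\nu$, which can be hard for an arbitrary $S$. That step is explicit in Corollary 2. It is also efficient whenever the posterior can be sampled (Section S.1).

## 4 Theoretical Analysis

We treat the two sides of the threshold in turn, then evaluate it in examples.

### 4.1 Case 1: Reveal Probability above the Threshold

**Assumption 1** (Tensor structure). The bound $R$ is fixed, $\lambda_{\max}\le C\lambda_{\min}$, and

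$$
\max_{r\ne r'}\{|\langle a_r,a_{r'}\rangle|,|\langle b_r,b_{r'}\rangle|,|\langle c_r,c_{r'}\rangle|\}\le\zeta:=n^{-1/3}.
$$

This relaxes the soft orthogonality condition of Ibriga and Sun, which has $\zeta=O(n^{-1/2})$. The factors are deterministic.

**Assumption 2** (Reveal probability). We have $D\le n^{1/6}$, $m\ge n/2$ and $p\ge(1+\varepsilon)n/\kappa$.

The condition $m\ge n/2$ makes the rounding of batch sizes negligible. It follows from the other conditions as soon as some $x_r\in S_\nu$.

**Theorem 1 (Weak recovery).** Suppose Assumptions 1 and 2 hold and some $x_r$ lies in $S_\nu$. Label the components so that $x_1$ maximizes $U_\nu$, and put $q=U_\nu(x_1)^{1/D}$.

(i) For any $n_1$,

$$
\mathbb E\,b_1^\top\hat Fb_1=(1+o(1))q^\ell,\qquad \mathbb E\|\hat F\|_F^2\le Cq^{2\ell},\qquad \mathbb E_0\|\hat F\|_F^2=o(q^{2\ell}).
$$

(ii) If $n_1=O(n)$, then

$$
\mathbb E\|\hat{\mathcal T}_{\rm w}-\mathcal T^*\|_F^2\le(1-c)\|\mathcal T^*\|_F^2,\qquad \mathbb E_0\|\hat{\mathcal T}_{\rm w}\|_F^2\le\kappa.
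$$

Theorem 1 applies even when $m=O(n)$. Consistent completion needs a growing amount of information per slice.

**Assumption 3** (Signal-to-noise ratio). We have $n_1=O(n)$, $p\le1$ and $\rho:=p\lambda_{\min}^2/n\ge\ell^{13}$.

For $D=O(\log n)$, the bound on $\rho$ is polylogarithmic. It follows from Assumption 2 whenever $\kappa\le\lambda_{\min}^2/\ell^{13}$.

**Theorem 2 (Completion).** Suppose Assumptions 1–3 hold and every $x_r$ lies in $S_\nu$. Then Algorithm 1 satisfies

$$
\|\hat{\mathcal T}-\mathcal T^*\|_F^2=O_p(n/p).
$$

The mean squared error per entry is thus $O_p(n/m)$, the parametric rate. It has no logarithmic factor and no bias from the covariates. The threshold does not depend on the rank.

### 4.2 Case 2: Reveal Probability below the Threshold

A statistic has *degree $D$* if its entries are polynomials of degree at most $D$ in $y_1,\dots,y_m$. The coefficients may be arbitrary functions of $M$ and of the sampled positions.

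**Theorem 3 (Lower bound).** Let $\nu$ be supported on $[-n,n]^{n_1}$, let $D$ be any even integer, and put $\kappa=\kappa_D(\nu)$. In the click model, let $\mathcal T^*=x\otimes b\otimes c$. Here $x\sim\nu$, and $\sqrt{n_2}\,b$ and $\sqrt{n_3}\,c$ are uniform sign vectors, all independent. If $p\le(1-\varepsilon)n/\kappa$, then all scalar, matrix and tensor statistics $f,F,\hat{\mathcal T}$ of degree $D$ satisfy

$$
\mathbb Ef\le C(\mathbb E_0f^2)^{1/2},\qquad \mathbb E\,b^\top Fb\le C\big(\mathbb E_0\|F\|_F^2/n\big)^{1/2},
$$

$$
\mathbb E\|\hat{\mathcal T}-\mathcal T^*\|_F^2\ge\mathbb E\|\mathcal T^*\|_F^2-C\big(\kappa\,\mathbb E_0\|\hat{\mathcal T}\|_F^2/n\big)^{1/2}. \tag{7}
$$

The support condition ensures that the click probabilities lie in $[0,1]$. The first inequality is the usual low-degree obstruction to detection.

To combine the two cases, fix a compact set $S\subseteq[-n,n]^{n_1}\setminus\{0\}$. Let $\mathcal C(S)$ consist of the tensors with entries in $[-1,1]$ that satisfy Assumption 1 and have all $x_r\in S$. It includes the zero tensor. In the click model, define

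$$
\operatorname{Corr}_D=\sup_{\deg F\le D}\ \inf_{x\otimes b\otimes c\in\mathcal C(S)}\ \frac{\mathbb E\,b^\top Fb}{(\mathbb E\|F\|_F^2+\mathbb E_0\|F\|_F^2)^{1/2}}.
$$

**Corollary 1 (Sharp threshold).** Let $D\le n^{1/6}$, and let $\nu$ minimize (1).

(i) If $p\ge(1+\varepsilon)p_D(S)$, then Theorem 1 applies to every nonzero tensor in $\mathcal C(S)$. So does Theorem 2, under Assumption 3. If also $D/\log n\to\infty$, then $\operatorname{Corr}_D\ge c$.

(ii) If $p\le(1-\varepsilon)p_D(S)$, then $\operatorname{Corr}_D\le C/\sqrt n$, and every estimator of degree $D$ has

$$
\sup_{\mathcal T^*\in\mathcal C(S)}\mathbb E\|\hat{\mathcal T}-\mathcal T^*\|_F^2\ge(1-C/\sqrt n)\min_{x\in S}\|x\|^2.
$$

**Remark 1** (Role of the zero tensor). The lower bound uses the size of the estimator at $\mathcal T^*=0$, but only weakly. In the setting of Corollary 1(ii), modify the prior of Theorem 3 by giving mass $n^{-1/2}$ to zero. Minimizing over $\mathbb E_0\|\hat{\mathcal T}\|_F^2$ in (7) shows that the degree-$D$ minimum mean squared error of Schramm and Wein (2022) is $(1-O(n^{-1/2}))\mathbb E\|\mathcal T^*\|_F^2$.

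**Remark 2** (Arbitrary joint laws). Let $\pi$ be the law of a factor $x\in[-n,n]^{n_1}$ given $M$, and take $\nu$ from Lemma 1(ii). The threshold is then $n/\kappa_{D,\eta}(\pi)$. Above it, the condition $x\in S_\nu$ fails with probability less than $\eta$. Below it, $\pi=\eta\nu+(1-\eta)\nu'$ for some $\nu'$, and Theorem 3 applies to the component $\nu$.

### 4.3 Thresholds for Specific Covariates

In these examples $\|x\|=\lambda$ and $n_1\asymp n$. We report the *effective sample size* $p\lambda^2$. For a rank-one tensor, this is $m$ times the mean squared entry.

**An approximate subspace.** Let $\Pi$ be a projector of rank $r=o(n)$ and fix $\alpha\in(0,1]$. Let $S$ be the set of $x\in[-n,n]^{n_1}$ of norm $\lambda$ with $\|\Pi x\|^2\ge\alpha\lambda^2$. The $L^D$ norm of one coordinate of a uniform unit vector in $\mathbb R^r$ is

$$
c_{r,D}=\Big(\frac{(D-1)!!}{r(r+2)\cdots(r+D-2)}\Big)^{1/D}\asymp\sqrt{\frac{D}{r+D}}.
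$$

Let $u$ and $u^\perp$ be independent uniform unit vectors in the range and kernel of $\Pi$. The law of $\lambda\sqrt\alpha\,u$ covers $S$, so $\kappa_D(S)\ge\alpha\lambda^2c_{r,D}$.

Suppose that $\lambda(\sqrt\alpha\,u+\sqrt{1-\alpha}\,u^\perp)$ lies in $[-n,n]^{n_1}$ with probability $1-o(1)$. Its conditional law then gives $\kappa_D(S)\le(1+o(1))\lambda^2(\alpha c_{r,D}+c_{n_1-r,D})$. For $D\le n^{1/6}$, the threshold is therefore

$$
p\lambda^2=(1+o(1))\frac{n}{\alpha c_{r,D}},
$$

which is about $n\sqrt r/\alpha$ at $D=2$.

This example includes the covariate matrix of Ibriga and Sun. If the spectral norm of its error is at most a quarter of the least nonzero singular value of its signal, its top $R^*$ singular vectors give $\alpha=3/4$.

**One useful covariate among many.** Suppose $x/\lambda$ has squared correlation at least $\alpha$ with an unknown one of the $n_v$ columns of $M$. Partition $S$ according to that column. A class of $\nu$-mass $w$ contributes at least $w^2(\alpha\lambda^2)^D$ to the integral in (1). Hence

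$$
\kappa_D(S)\ge\alpha\lambda^2n_v^{-1/D}.
$$

When $D\gg\log n_v$, the irrelevant columns cost only a factor $1+o(1)$. They can nevertheless make the second moments of $x$ isotropic, so moments beyond the second are needed in (1).

**A sparse coupled factor.** Let $S$ consist of the vectors with $d\le\sqrt{n_1}$ nonzero entries $\pm\lambda/\sqrt d$. By symmetry and Lemma 1, the uniform measure is optimal. The variable $d\langle x,x'\rangle/\lambda^2$ is an integer with second moment $d^2/n_1$. It is bounded by the size of the intersection of the supports, whose factorial moments are at most one. Therefore

$$
(d^2/n_1)^{1/D}\lambda^2/d\le\kappa_D(S)\le D\lambda^2/d.
$$

For $D\asymp\log n$, the threshold is $nd$ up to a logarithmic factor.

**A spiked covariate matrix.** Let $\mathcal T^*=\lambda a\otimes b\otimes c$, with $a$ uniform on the sphere and $b,c$ as in Theorem 3. Assume $\lambda^2\le N/(4\log n)$, so that the click model is defined with probability $1-o(1)$. Let $M$ have $n_v$ independent columns with law $N(0,I+\beta\sqrt\phi\,aa^\top)$, where $\phi=n_1/n_v$ and $\beta>0$ are fixed. The spectral transition of Baik et al. (2005) occurs at $\beta=1$. For $\beta>1$ put

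$$
\alpha=\frac{1-\beta^{-2}}{1+\sqrt\phi/\beta}.
$$

**Corollary 2.** The thresholds for $p\lambda^2$ are as follows.

| Covariate strength | Polynomial time above | Degree $D\le n^\varepsilon$ fails below |
|---|---|---|
| $\beta<1$ | $(1+\varepsilon)n\sqrt{n_1}$ | $n^{3/2-\varepsilon}$ |
| $\beta=1$ | $n^{4/3+\varepsilon}$ | $n^{4/3-\varepsilon}$ |
| $\beta>1$ | $(1+\varepsilon)n/\alpha$ | $(1-\varepsilon)n/\alpha$ |

Precisely, above the first bound an explicit $\nu$ with $D=2$ satisfies Assumption 2 with $\varepsilon/2$, and covers $\lambda a$ with probability $1-o(1)$. Below the second, Theorem 3 applies given $M$, after conditioning $(a,M)$ on an event of probability $1-o(1)$.

A subcritical covariate matrix therefore leaves the exponent $3/2$ unchanged. A critical one saves a factor $n^{1/6+o(1)}$, although its leading eigenvector is asymptotically orthogonal to $a$.

# Supplementary Material

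Section S.1 gives two extensions. Section S.2 proves the main results, Section S.3 proves the lemmas, and Section S.4 states the published results that we use.

## S.1 Some Extensions

**Computing the weights from posterior samples.** Fix $\eta<1/2$. Let $\hat\pi$ be the empirical law of $n\cdot n_1^D$ draws from $\pi$. Minimize $\|\mathcal K_\nu\|_F^2$ over $\nu\le\hat\pi/\eta$. This is a convex quadratic program; call its solution $\hat\nu$.

Each $S_\nu$ is a halfspace in the variable $x^{\otimes D}$. The Vapnik–Chervonenkis inequality thus gives $\sup_\nu|\hat\pi(S_\nu)-\pi(S_\nu)|=o_p(1)$. By Lemma 1, $\pi(S_{\hat\nu})\ge1-2\eta$ with probability $1-o(1)$.

Now let $\nu$ attain $\kappa_{D,\eta^2}(\pi)$. With probability $1-o(1)$ we have $\hat\pi(S_\nu^c)\le2\eta^2$, and so $\hat\nu(S_\nu)\ge1-2\eta$. Then $\langle\mathcal K_{\hat\nu},\mathcal K_\nu\rangle\ge(1-2\eta)\|\mathcal K_\nu\|_F^2$. This implies $\kappa_D(\hat\nu)\ge(1-2\eta)\kappa_{D,\eta^2}(\pi)$.

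**Higher order.** Theorems 1(i) and 3 do not restrict $n_1$. After merging modes, they give the sharp threshold for weak recovery of the two uncoupled modes of an order-$k$ tensor, with arbitrary joint covariates on the other $k-2$ modes. Separate covariates multiply:

$$
\kappa_D(\{x\otimes x':x\in S,\ x'\in S'\})=\kappa_D(S)\kappa_D(S').
$$

Indeed, the product of the two minimizers is supported on this set and covers it. We do not determine the threshold when every mode has covariates or sparsity.

## S.2 Proof of Main Theorems

### S.2.1 Proof of Theorem 1

**Step 1: The variance of $\hat F$.** Put $\vartheta=1+\varepsilon/2$. Assumption 2 and the inequality $(1+\varepsilon)(1-\varepsilon/8)^2>\vartheta$ show that the main batches satisfy

$$
\operatorname{Var}\langle\mathcal Y_t,\mathcal Z\rangle\le v\|\mathcal Z\|_F^2,\qquad\text{where}\quad \frac{v}{B-\ell}\le\frac{\kappa}{\vartheta n}. \tag{8}
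$$

Fixed orthogonal projections along modes 2 and 3 preserve (8).

**Lemma 2.** Let $D\le n^{1/6}$. Let $\mathcal Y_1,\dots,\mathcal Y_B$ be independent and satisfy (8). Suppose they have a common mean $\mathcal T$ whose mode-2 unfolding has rank at most $R$. Put $H=\Phi(\mathcal T,\dots,\mathcal T)$, and let $h\ge\max(\kappa,\|H\|^{1/D})$. Then $\mathbb E\hat F=H^L$, and for each fixed orthogonal projector $Q$ of rank at most $R$,

$$
\mathbb E\|\hat F-H^L\|_F^2\le Ch^{2\ell},\qquad \mathbb E\|Q(\hat F-H^L)Q\|_F^2\le C\ell^2h^{2\ell}/n.
$$

If $\mathcal T=0$, then $\mathbb E\|\hat F\|_F^2\le C\ell\kappa^{2\ell}/n$.

**Step 2: The signal in $\hat F$.** Order the components so that $q_r=U_\nu(x_r)^{1/D}$ is nonincreasing. Gram–Schmidt gives orthonormal families $b_r^\circ,c_r^\circ$ within $C\zeta$ of $b_r,c_r$. Let $Q$ project onto the span of all the $b_r$, and put

$$
\mathcal T_j^\circ=\sum_{r\ge j}x_r\otimes b_r^\circ\otimes c_r^\circ .
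$$

**Lemma 3.** In the setting of Lemma 2, suppose that $q_j\ge\kappa$ and

$$
\Big(\int\|\mathcal T[x]-\mathcal T_j^\circ[x]\|^Dd\nu\Big)^{1/D}\le\eta q_j,\qquad \ell\eta\to0 .
$$

Then $G=\hat F/q_j^\ell$ satisfies $\mathbb E\|G\|_F^2\le C$ and $\mathbb E\|QGb_j-b_j\|^2\to0$.

For $\mathcal T=\mathcal T^*$ and $j=1$, the hypothesis holds with $\eta=C\zeta$. Together with the last part of Lemma 2, this proves (i).

**Step 3: The weak estimator.** Put $G'=\hat F'/q^\ell$. By Lemma 3 and its mode-3 version, with probability at least $1/2$ both $G$ and $G'$ have Frobenius norm at most $C$, while $b_1^\top Gb_1\ge1/2$ and $c_1^\top G'c_1\ge1/2$.

Given such a $G$, the variable $\langle b_1,Gg\rangle$ is Gaussian with variance at least $1/4$, and $\mathbb E\|Gg\|^2\le C^2$. Hence $|\langle b_1,u\rangle|\ge c$ with probability at least $1/2$. The same holds for $w$, independently given the data. Since the $a_r$ are nearly orthonormal,

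$$
\mathbb E\|\mathcal T^*(\cdot,u,w)\|^2\ge c\|\mathcal T^*\|_F^2.
$$

By (4),

$$
\mathbb E\|\hat{\mathcal T}_{\rm w}-\mathcal T^*\|_F^2\le\|\mathcal T^*\|_F^2-(2\gamma-\gamma^2)\,\mathbb E\|\mathcal T^*(\cdot,u,w)\|^2+C\gamma^2n/p .
$$

This also holds for $\mathcal T^*=0$. By (2), $n/p\le\kappa\le2\|\mathcal T^*\|_F^2$ for the tensor in the theorem. A small constant $\gamma$ therefore gives both claims in (ii). $\square$

### S.2.2 Proof of Theorem 2

To keep the constant sharp, every round reuses the main batches. We handle this dependence by comparing the algorithm with iterates that never see those batches.

Write $z_j=(a_j,b_j,c_j)$, and measure the distance between triples by the largest of the three Euclidean distances. Put $\lambda=\lambda_{\min}$ and $\delta=\zeta^2+\sqrt{\ell^5/\rho}$. Since $\|\mathcal T^*\|_F^2\le N$, we have $\ell^{13}\le\rho\le Cn^2$. Therefore

$$
\ell(\zeta+\delta+\delta^2\sqrt\rho)\to0. \tag{9}
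$$

**Step 1: Reference iterates.**

**Lemma 4.** There is a constant $\delta_0>0$ with the following property. Let $z,z'$ be triples of unit vectors within $\delta_0$ of $z_j$, independent of a given refinement batch. With probability $1-O(\tau/\ell^5)$, their normalized updates (6) remain within $\delta_0$ of $z_j$ and satisfy

$$
\|z^+-z_j\|\le C(\delta+\|z-z_j\|^2),\qquad \|z^+-z'^+\|\le\tfrac12\|z-z'\|.
$$

Let $\tilde z_j$ be the result of starting at $z_j$ and updating with $\mathcal Y^{j,2},\dots,\mathcal Y^{j,\tau}$. It depends only on refinement batches. Since $\tau^2/\ell^5\to0$, Lemma 4 gives $\|\tilde z_j-z_j\|\le C\delta$ with probability $1-o(1)$.

Choose a path in the tree as follows. At depth $j$, take the first child for which both $\langle g,b_j\rangle$ and $\langle g',c_j\rangle$ exceed $(\log\log n)^{1/4}$. Such a child exists with probability $1-o(1)$. This choice does not affect the components of $g,g'$ orthogonal to $b_j,c_j$.

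We prove by induction on $j\le R^*$ that, with probability $1-o(1)$,

$$
\text{the $j$th triple on this path is within }2^{1-\tau}\text{ of }\tilde z_j,\text{ up to signs.} \tag{10}
$$

Changing signs in the input to (6) changes only signs in the output, so we may ignore them.

**Step 2: Deflation.** Assume (10) for all indices below $j$. Let $\tilde P,\tilde P'$ be the projectors formed from $\tilde z_1,\dots,\tilde z_{j-1}$, and put $\mathcal T=\mathcal T^*\times_2\tilde P\times_3\tilde P'$. Then

$$
\|\tilde Pb_r\|\le C\delta\quad(r<j),\qquad \|\tilde Pb_r-b_r^\circ\|\le C(\zeta+\delta)\quad(r\ge j),
$$

and likewise for $c_r$. Using (2) for the components $r<j$,

$$
\Big(\int\|\mathcal T[x]-\mathcal T_j^\circ[x]\|^Dd\nu\Big)^{1/D}\le C(\zeta+\delta)q_j+C\delta^2\lambda\sqrt\kappa\le C(\zeta+\delta+\delta^2\sqrt\rho)\,q_j .
$$

The last step uses $q_j\ge\kappa\ge n/p$. Condition on the refinement batches. By (9), Lemma 3 applies to the statistic $\tilde F$ computed with $\tilde P,\tilde P'$.

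We now compare $\tilde F$ with the statistic $\hat F$ that the algorithm computes. The listed vectors are nearly orthonormal, so (10) gives $\|P-\tilde P\|+\|P'-\tilde P'\|\le C2^{-\tau}$. Also,

$$
\mathbb E\|\mathcal Y_t\|_F^2\le N+Nv\le Cn^2\ell\kappa .
$$

Hence all main batches have norm at most $n^2\sqrt\kappa$ with probability $1-o(1)$.

Expanding $\Phi$ in the entries of $\mathcal K_\nu$ and applying Cauchy–Schwarz gives $\|\Psi(\mathcal X_1,\dots,\mathcal X_\ell)\|_F\le\kappa^{\ell/2}\prod_i\|\mathcal X_i\|_F$. By telescoping,

$$
\|\hat F-\tilde F\|_F\le C\ell\,\kappa^\ell n^{2\ell}2^{-\tau}=o(q_j^\ell).
$$

Thus $G=\hat F/q_j^\ell$ satisfies $\|G\|_F=O_p(1)$ and $QGb_j=b_j+o_p(1)$. The same holds in mode 3.

**Step 3: Refinement.** For the chosen child, put $u=Gg/\langle g,b_j\rangle$. Then $u=Gb_j+o_p(1)$, so

$$
\|u\|=O_p(1),\qquad\langle u,b_r\rangle=\mathbf 1\{r=j\}+o_p(1).
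$$

Define $w$ in the same way. These vectors are independent of the refinement batches at depth $j$.

By (4), contracting the noise of a fresh refinement batch with two vectors of norm $O_p(1)$ gives a vector of norm $O_p(\sqrt{n\tau/p})=o_p(\lambda)$. Hence $\mathcal Y^{j,0}(\cdot,u,w)=\lambda_ja_j+o_p(\lambda)$. For the same reason, the triple after the first update is $z_j+o_p(1)$. Lemma 4 then halves its distance to the reference iterate at each of the remaining $\tau-1$ updates. This proves (10).

**Step 4: Fitting and selection.** Let $\mathcal T_{\rm g}$ be the candidate at depth $R^*$ on the chosen path. Expand each true component about its estimated triple. The terms of order zero and one lie in the fitted space, so the squared bias is

$$
O(\lambda^2\delta^4)=O(\rho\delta^4\,n/p)=o(n/p).
$$

The fitted space has dimension $O(n)$, so (4) bounds the variance by $O(n/p)$.

Put $\mathcal W=\mathcal Y^{\rm val}-\mathcal T^*$. There are $O(\log^Rn)$ candidates. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ every candidate $\mathcal X$ satisfies

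$$
|\langle\mathcal W,\mathcal X-\mathcal T_{\rm g}\rangle|\le\sqrt{n/p}\,\|\mathcal X-\mathcal T_{\rm g}\|_F.
$$

The selection rule gives $\|\hat{\mathcal T}-\mathcal T^*\|_F^2\le\|\mathcal T_{\rm g}-\mathcal T^*\|_F^2+2\langle\mathcal W,\hat{\mathcal T}-\mathcal T_{\rm g}\rangle$. It follows that

$$
\|\hat{\mathcal T}-\mathcal T^*\|_F\le\|\mathcal T_{\rm g}-\mathcal T^*\|_F+2\sqrt{n/p}=O_p(\sqrt{n/p}).\qquad\square
$$

### S.2.3 Proof of Theorem 3 and Corollary 1

Put $\theta=p\kappa/n\le1-\varepsilon$. Given $\mathcal T^*$, the likelihood ratio against the zero tensor is $\prod_t(1+y_t\mathcal T^*_{e_t})$. Under $\mathbb E_0$, the multilinear monomials in $y$ are orthonormal given the positions.

Let $Z$ be any vector-valued function of the factors, and let $f$ have degree $D$. Expand the likelihood ratio, discard the monomials of degree above $D$, and apply Cauchy–Schwarz. With primes denoting an independent copy,

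$$
\frac{(\mathbb E\langle f,Z\rangle)^2}{\mathbb E_0\|f\|^2}\le\sum_{k\le D}\binom mkN^{-k}\,\mathbb E\big[\langle Z,Z'\rangle\langle\mathcal T^*,\mathcal T'\rangle^k\big]\le\sum_{k\le D}\frac{p^k}{k!}\,\mathbb E\big[\langle Z,Z'\rangle\langle\mathcal T^*,\mathcal T'\rangle^k\big].
$$

The second inequality holds because each expectation equals $\|\mathbb E\,Z\otimes\mathcal T^{*\otimes k}\|^2\ge0$.

Odd moments of $\langle b,b'\rangle$ and $\langle c,c'\rangle$ vanish. For even $k$, we have $\mathbb E\langle b,b'\rangle^k\le(k-1)!!\,n_2^{-k/2}$, and similarly for $c$. Also $\mathbb E\langle x,x'\rangle^k\le\kappa^k$ for even $k\le D$.

Put $w_k=((k-1)!!)^2/k!=2^{-k}\binom{k}{k/2}$. With sums over even $k$, the last bound is at most

$$
\begin{aligned}
&\textstyle\sum_k w_k\theta^k=(1-\theta^2)^{-1/2}&&\text{for }Z=1,\\
&\textstyle n_2^{-1}\sum_k(k+1)w_k\theta^k=n_2^{-1}(1-\theta^2)^{-3/2}&&\text{for }Z=bb^\top,\\
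&\textstyle p^{-1}\sum_k kw_k\theta^k=(\kappa/n)\,\theta\,(1-\theta^2)^{-3/2}&&\text{for }Z=\mathcal T^*.
\end{aligned}
$$

In the third line the index has been shifted by one. The moment of order $D+1$ vanishes because $D$ is even. Expanding the squared error now gives (7), which proves Theorem 3.

For Corollary 1(i), Lemma 1 gives $S\subseteq S_\nu$, and (2) gives $m\ge p\kappa\ge n$. If $D/\log n\to\infty$, then $\ell=D$, so $\hat F$ has degree $D$ and Theorem 1(i) bounds $\operatorname{Corr}_D$ below.

For (ii), the prior of Theorem 3 is supported on $\mathcal C(S)$, which bounds $\operatorname{Corr}_D$ above. Put $\lambda^2=\min_S\|x\|^2\ge\kappa$. Either the risk at zero exceeds $\lambda^2$, or (7) gives Bayes risk at least $(1-C/\sqrt n)\lambda^2$. $\square$

### S.2.4 Proof of Corollary 2

Let $u_1,\dots,u_{n_1}$ be an eigenbasis of $MM^\top$, in decreasing order of eigenvalue. We use Lemma 6 below.

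**Upper bounds.** For $\beta<1$, take $\nu$ uniform on the sphere of radius $\lambda$. Then $\kappa_2(\nu)=\lambda^2/\sqrt{n_1}$, and $\nu$ covers that sphere.

For the other cases, the point mass at $\lambda\sqrt{\alpha'}\,u_1$ has $\kappa=\alpha'\lambda^2$ and covers $\lambda a$ whenever $\langle a,u_1\rangle^2\ge\alpha'$. For $\beta>1$, take $\alpha'$ slightly below $\alpha$ and apply Lemma 6(a).

For $\beta=1$, add independent Gaussian noise to $M$ and rescale, so that its parameter becomes $1-n^{-1/3+\varepsilon/4}$. For the new matrix, Lemma 6(c) permits $\alpha'=n^{-1/3-3\varepsilon/4}$.

**Lower bounds.** The posterior density of $a$ on the sphere is proportional to $\exp(\gamma'a^\top MM^\top a)$ for a constant $\gamma'>0$. It is invariant under sign changes of the coordinates $\langle a,u_i\rangle$. Swapping two coordinates also shows that $\langle a,u_i\rangle^2$ is stochastically nonincreasing in $i$. This extends Lemma 6(b) to all larger indices. With probability $1-o(1)$, therefore,

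$$
\langle a,u_i\rangle^2\le h_i:=\frac{n^{\varepsilon/4}}{n\big((\beta-1)^2+(i/n)^{2/3}\big)}\quad\text{for all }i,
$$

except that $h_1=\alpha+o(1)$ when $\beta>1$.

Condition the posterior on this event. Given the magnitudes of the coordinates, their signs are still independent and uniform. Khintchine's inequality gives

$$
\|\langle a,a'\rangle\|_{L^D}\le h_1+\sqrt D\Big(\sum_{i\ge2}h_i^2\Big)^{1/2}.
$$

For $D\le n^\varepsilon$, this is $O(n^{3\varepsilon/4-1/2})$ if $\beta<1$, $O(n^{3\varepsilon/4-1/3})$ if $\beta=1$, and $\alpha+o(1)$ if $\beta>1$.

For $M$ outside a set of probability $o(1)$, the further event $\lambda\|a\|_\infty\le n$ has conditional probability $1-o(1)$. Conditioning on it increases the bound by a factor of at most $1+o(1)$. Theorem 3 now applies to the conditional law of $\lambda a$. $\square$

## S.3 Proofs of Lemmas 1–4

### S.3.1 Proof of Lemma 1

In both parts, the feasible measures form a convex and weakly compact set, so a minimizer $\nu$ exists. For any feasible $\mu$, differentiating along the segment from $\nu$ to $\mu$ gives

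$$
\int U_\nu\,d\mu=\langle\mathcal K_\nu,\mathcal K_\mu\rangle\ge\|\mathcal K_\nu\|_F^2=\kappa_D(\nu)^D. \tag{11}
$$

In (i), point masses $\mu$ give $S\subseteq S_\nu$. If $S\subseteq S_{\nu'}$, then $\langle\mathcal K_\nu,\mathcal K_{\nu'}\rangle\ge\|\mathcal K_{\nu'}\|_F^2$, and Cauchy–Schwarz gives the second claim.

In (ii), if $\pi(S_\nu^c)\ge\eta$, then $\mu=\pi(\cdot\mid S_\nu^c)$ is feasible and violates (11). $\square$

### S.3.2 Proof of Lemma 2

Independence and multilinearity give $\mathbb E\hat F=H^L$. We prove the two variance bounds together. We call the second the *compressed case*; in it, $\Psi$ is replaced by $Q\Psi Q$.

**Step 1: Reduction to permutations.** Put $\mathcal W_t=\mathcal Y_t-\mathcal T$. For a nonempty $I\subseteq[\ell]$ of size $s$, insert $\mathcal T$ into $\Psi$ at all positions outside $I$. Let $A$ be the coefficient array of the resulting $s$-linear map. Let $F_I$ be the average of this map over all tuples of distinct $\mathcal W_t$. The centered statistic equals $\sum_IF_I$.

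For a permutation $\sigma$ of $I$, let $A^\sigma$ be $A$ with its arguments permuted. Let $\bar A$ be the average of the $A^\sigma$. Group the tuples by their underlying set of batches. Then $F_I$ is an average of $\binom Bs$ orthogonal terms.

Each term has second moment at most $v^s\|\bar A\|_F^2$, because a tensor product of $s$ distinct $\mathcal W_t$ has covariance at most $v^s$ times the identity. Since $\|\bar A\|_F^2=\langle A,\bar A\rangle$, (8) gives

$$
\mathbb E\|F_I\|_F^2\le\Big(\frac{\kappa}{\vartheta n}\Big)^s\sum_\sigma\langle A,A^\sigma\rangle. \tag{12}
$$

**Step 2: The structure of $A$.** The $\ell$ positions form $L$ consecutive blocks of length $D$. Each block has its own integration variable with law $\nu$. Call a block *touched* if it meets $I$. Integrate out the untouched blocks, each of which becomes $H$. Let $\xi$ be the collection of remaining variables, and let $\xi_i$ be the variable of the block containing position $i$.

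The set $I$ leaves $s+1$ gaps, some possibly empty. For fixed $\xi$, each gap carries the product of its matrices $\mathcal T[\xi_i]$, $\mathcal T[\xi_i]^\top$ and $H$. In the compressed case, the two end gaps also carry $Q$.

Call a gap *free* if it carries no factor, so that its matrix is the identity. Call it *thin* otherwise. A thin matrix has rank at most $R$. Let $g$ be the number of thin gaps.

Each position in $I$ has a mode-2 index and a mode-3 index, and there are two output indices. The gaps form a perfect matching of these $2s+2$ indices. The array $A$ is the expectation over $\xi$ of the tensor product of the vectors $\xi_i$, $i\in I$, and the gap matrices.

Superimposing the matchings of $A$ and $A^\sigma$ produces disjoint alternating cycles. With $\xi'$ an independent copy of $\xi$,

$$
\langle A,A^\sigma\rangle=\mathbb E\prod_{i\in I}\langle\xi_i,\xi'_{\sigma(i)}\rangle\prod_{\text{cycles}}\operatorname{tr}(\text{product of the gap matrices on the cycle}), \tag{13}
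$$

with matrices transposed according to their orientation.

**Step 3: A bound for one permutation.** Call a free gap *preserved* if $\sigma$ maps its pair of indices to the pair of a free gap. Let $k$ be the number of free gaps that are not preserved.

A cycle containing only free gaps has trace $n_2$ or $n_3$. It contains either one preserved gap of the first copy or at least two unpreserved ones. The free gaps form at most $g+1$ consecutive strings, along which their dimensions alternate between $n_2$ and $n_3$. So the product of their dimensions is at most $C^{g+1}n^{s+1-g}$. These cycles therefore contribute at most

$$
C^{g+1}n^{s+1-g}\min(n_2,n_3)^{-k/2}.
$$

At most $2g$ cycles contain a thin gap. The trace of each is at most $R$ times the product of the spectral norms on it.

Let $J$ be the set of positions outside $I$ that lie in touched blocks. Each gap meets at most two touched blocks, so $|J|\le2Dg$. The untouched blocks contribute at most $h^{2(\ell-s-|J|)}$. What remains of (13) is at most

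$$
\mathbb E\prod_{i\in I}|\langle\xi_i,\xi'_{\sigma(i)}\rangle|\prod_{i\in J}\|\mathcal T[\xi_i]\|\,\|\mathcal T[\xi'_i]\|. \tag{14}
$$

Each independent block variable occurs in exactly $D$ factors of (14). Each inner product has $L^D$ norm $\kappa$, and

$$
\int\|\mathcal T[x]\|^Dd\nu\le\operatorname{tr}H\le Rh^D .
$$

Finner's inequality (Lemma 5) thus bounds (14) by $\kappa^s(R^{1/D}h)^{2|J|}\le R^{4g}\kappa^sh^{2|J|}$. Altogether,

$$
|\langle A,A^\sigma\rangle|\le C^{g+1}n^{s+1-g}\kappa^sh^{2(\ell-s)}\min(n_2,n_3)^{-k/2}. \tag{15}
$$

**Step 4: Summing over permutations.** There are at most $(s+1)^k$ choices of the unpreserved free gaps. Together with the thin gaps, they cut $I$ into at most $g+k+1$ runs.

Within a run, the image of one position determines that of the next, because each index belongs to exactly one gap. Thus at most $(s+1)^ks^{g+k+1}$ permutations have a given $k$. Since $\ell^2=o(\sqrt n)$, the sum over $k$ is bounded by a geometric series with ratio $o(1)$. Combining (12), (15) and $\kappa\le h$ gives

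$$
\mathbb E\|F_I\|_F^2\le(Cs)^{g+1}n^{1-g}\vartheta^{-s}h^{2\ell}. \tag{16}
$$

**Step 5: Summing over $I$.** The value $g=0$ occurs only for $I=[\ell]$ in the uncompressed case. Since $\vartheta^\ell\ge n^2$, (16) is then at most $C\ell h^{2\ell}/n$. This is the only term when $\mathcal T=0$, and taking $h=\kappa$ proves the last claim.

For $g\ge1$, a set $I$ of size $s$ is determined by which gaps are thin and by the lengths of all but one of them. There are thus at most $(s+1)^g(\ell+1)^{g-1}$ such sets. By the triangle inequality, their total $L^2$ norm is at most

$$
h^\ell\sum_{s=1}^\ell\vartheta^{-s/2}\sum_{g}(s+1)^g(\ell+1)^{g-1}(Cs)^{(g+1)/2}n^{-(g-1)/2}.
$$

Successive terms of the inner sum have ratio $O(\ell^{5/2}/\sqrt n)=o(1)$. In the uncompressed case, it starts at $g=1$ and is $O(s^2)$. In the compressed case, it starts at $g=2$ and is $O(s^{7/2}\ell/\sqrt n)$. Summing against $\vartheta^{-s/2}$ proves both bounds. $\square$

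### S.3.3 Proof of Lemma 3

Write $q=q_j$. By orthonormality,

$$
H^\circ:=\Phi(\mathcal T_j^\circ,\dots,\mathcal T_j^\circ)=\sum_{r\ge j}q_r^D\,b_r^\circ b_r^{\circ\top},
$$

and $\|\mathcal T_j^\circ[x]\|$ has $L^D(\nu)$ norm at most $R^{1/D}q$. Telescoping and Hölder's inequality give

$$
\|H-H^\circ\|\le D\eta q\,(R^{1/D}q+\eta q)^{D-1}\le CD\eta q^D.
$$

We may therefore take $h^D=(1+CD\eta)q^D$ in Lemma 2, so that $h^\ell=(1+o(1))q^\ell$. Telescoping again gives $\|H^L-(H^\circ)^L\|\le C\ell\eta q^\ell=o(q^\ell)$.

Finally, $(H^\circ)^Lb_j^\circ=q^\ell b_j^\circ$, $\ Qb_j=b_j$ and $\|H^L\|_F\le\sqrt R\,h^\ell$. Both claims now follow from Lemma 2. $\square$

### S.3.4 Proof of Lemma 4

We treat the update of $a$; the other two are identical. Let $\mathcal W$ be the noise of the batch. By (4),

$$
\mathbb E\|\mathcal W(\cdot,b,c)\|^2\le\frac{C\lambda^2\tau}{\rho},\qquad \mathbb E\|\mathcal W(\cdot,b,c)-\mathcal W(\cdot,b',c')\|^2\le\frac{C\lambda^2\tau}{\rho}\|z-z'\|^2.
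$$

By Markov's inequality, these norms are at most $\lambda\delta$ and $\lambda\delta\|z-z'\|$ with probability $1-O(\tau/\ell^5)$. The first bound also holds for $z'$.

The updated vector is the normalization of $a_j+E(z)/d(z)$, where

$$
E(z)=\sum_{r\ne j}\lambda_r\langle b_r,b\rangle\langle c_r,c\rangle a_r+\mathcal W(\cdot,b,c),\qquad d(z)=\lambda_j\langle b_j,b\rangle\langle c_j,c\rangle .
$$

For small $\delta_0$, the function $d$ is at least $\lambda_j/2$ and is $2\lambda_j$-Lipschitz. Each inner product in $E(z)$ has absolute value at most $\zeta+\|z-z_j\|$. Hence

$$
\|E(z)\|\le C\lambda(\delta+\|z-z_j\|^2),\qquad \|E(z)-E(z')\|\le C\lambda(\zeta+\delta_0+\delta)\|z-z'\|.
$$

Normalization is Lipschitz on vectors of norm at least $1/2$. Choosing $\delta_0$ small proves both inequalities and ensures $C(\delta+\delta_0^2)\le\delta_0$. $\square$

## S.4 Auxiliary Lemmas

**Lemma 5** (Finner, 1992). Let $f_1,\dots,f_k\ge0$ be functions of a family of independent random variables. If each variable is an argument of at most $D$ of the functions, then

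$$
\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^D)^{1/D}.
$$

**Lemma 6** (Bloemendal et al., 2016, Theorems 2.11, 2.17 and 2.20, for one Gaussian spike). Consider the matrix $M$ of Corollary 2, and let $u_i$ be the $i$th eigenvector of $MM^\top$.

(a) If $\beta>1$ is fixed, then $\langle a,u_1\rangle^2\to\alpha$ in probability.

(b) Fix $\beta,\eta,k>0$. Let $i\le\min(n_1,n_v)/2$, excluding $i=1$ when $\beta>1$. For large $n$, uniformly in $i$, with probability at least $1-n^{-k}$,

$$
\langle a,u_i\rangle^2\le\frac{n^\eta}{n\big((\beta-1)^2+(i/n)^{2/3}\big)}.
$$

(c) If $\beta=1-n^{-1/3+\eta}$ with $\eta\in(0,1/3)$ fixed, then

$$
\frac{n_1(1-\beta)^2}{1+\beta\sqrt\phi}\,\langle a,u_1\rangle^2\to\chi_1^2\quad\text{in distribution.}
$$
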